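\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,babel,amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sgn}{sgn}

\title{The Minimal Width for Exponential Convergence of Deep ReLU Networks on Analytic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ReLU networks of fixed width converge exponentially in the depth for all analytic functions of $d$ variables if and only if the width is at least $\max(d+1,3)$. At this width the uniform error at depth $L$ is already at most $\exp(-L^{2/(d+1)-o(1)})$, and no fixed width gives a better exponent.
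\end{abstract}

\section{Introduction}

A basic question about deep neural networks is how much width they need before depth begins to pay. Analytic functions are a natural test. With a bounded number of layers, ReLU networks approximate a non-affine smooth function only at an algebraic rate \citep{yarotsky17}. In contrast, \citet{ewang} showed that networks of width $d+4$ and depth $L$ approximate analytic functions of $d$ variables with uniform error $\exp(-cL^{1/(2d)})$. Following them, we call any rate $\exp(-L^{\alpha})$ with $\alpha>0$ exponential. \citet{osz} obtained the error $\exp(-cN^{1/(d+1)})$ with $N$ weights and growing width. \citet{lai} let width and depth vary separately. A recent preprint \citep{recurrences} treats analytic targets by weight-tied networks of width $3d+\Oh(1)$ and proves a converse at every fixed width. These constructions have neurons to spare. In that of E and Wang, $d$ neurons carry the input, three multiply, and one collects the partial sums.

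For mere convergence the minimal width is known. After the work of \citet{lu}, \citet{haninsellke} proved that width $d+1$ suffices for the uniform approximation of every continuous function, and that width $d$ fails even for $|\boldsymbol{x}|^2$. Their depth is a power of $1/\varepsilon$. \citet{vys} showed that width $\max(d+2,10)$ can simulate any network efficiently outside a set of small measure. They conjectured that no similarly efficient construction exists below width $d+2$.

The purpose of this paper is to find the best exponent $\alpha$ for every dimension and every fixed width. The hard case is width $d+1$. Here a single neuron remains once the input has been stored, and it cannot both compute and hold a partial sum. We therefore compute by deforming the input space itself, with homeomorphisms that can later be undone. The necessary folds are made separately, on a book with three pages in $\R^{d+1}$.

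The results are as follows.
\begin{enumerate}
\item At width $\max(d+1,3)$, every analytic function is approximated uniformly with error $\Oh(\exp(-L^\alpha))$ for every $\alpha<2/(d+1)$. For $d\ge2$, the width that first gives convergence thus already gives the optimal exponent.
\item For $d=1$ the minimal universal width $2$ is exponentially worse than width $3$. At width $2$ every non-affine analytic function has error at least $cL^{-4}$, and this order is attained for $x^2$.
\item The conjecture of \citet{vys} is false for every $d\ge2$.
\end{enumerate}
For completeness we also prove that no fixed width gives an exponent above $2/(d+1)$. That counting argument is of a known type.

As in \citet{ewang}, the weights are arbitrary real numbers. Ours are large and carry many digits, and the constants depend on the target function. A factor $L^{o(1)}$ remains between our upper and lower bounds for the logarithm of the error.

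\section{The setting of the problem}

This section introduces the networks, the homeomorphisms from which we build them, and the rules for composing these. The notation is as follows.
\begin{enumerate}
\item $z_+=\max(z,0)$. A function on a closed box is \emph{analytic} if it is real analytic on a neighborhood of the box.
\item An assignment such as $v\leftarrow v+g(u)$ denotes the map that changes the named coordinate and keeps the others. This particular map is the \emph{shear} $S_g$. Products of maps are compositions.
\item $\tO(N)$ stands for $N(\log N)^{\Oh(1)}$.
\end{enumerate}

\begin{defn}
The class $\NN_{L,w}$ consists of the functions $\R^d\to\R$ computed by ReLU networks with at most $L$ hidden layers, at most $w$ neurons in each, and connections only between adjacent layers. We put
\[
\dist(f,\NN_{L,w})=\inf_{\hat f\in\NN_{L,w}}\ \max_{[-1,1]^d}|f-\hat f|.
\]
\end{defn}

On a compact set a neuron can \emph{carry} any affine function of the previous layer: add a large bias, and subtract it in the next layer.

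\begin{defn}
A \emph{bend} is a homeomorphism of $\R^k$ that is affine on each side of some hyperplane. Let $\Phi$ be a homeomorphism between open subsets of $\R^k$. Its \emph{length} $|\Phi|$ is the least $L\ge1$ such that, on every compact subset of its domain, $\Phi$ agrees with a composition of at most $L$ bends. The bends may depend on the compact set.
\end{defn}

\begin{prop}\label{prop:basic}
(Properties of length)
\begin{enumerate}
\item $|\Phi\Psi|\le|\Phi|+|\Psi|$ and $|\Phi^{-1}|=|\Phi|$. Affine changes of coordinates, and additional unchanged coordinates, do not increase length.
\item If $g$ is continuous and piecewise linear with $m$ breakpoints, then $S_g$ is a composition of at most $m+1$ bends. So is $v\leftarrow g(v)$ if $g$ is a homeomorphism.
\item Let $S$ be a homeomorphism of $\R^k$ that is the identity outside a compact subset $\Sigma$ of the domain of $\Phi$. Let $\hat\Phi$ be a composition of bends that agrees with $\Phi$ on $\Sigma$. Then $\Phi S\Phi^{-1}$, extended by the identity, equals $\hat\Phi S\hat\Phi^{-1}$ on all of $\R^k$.
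\item On every compact subset of its domain, $\Phi$ is computed by $|\Phi|$ layers of width $k+1$.
\end{enumerate}
\end{prop}

\begin{proof}
The inverse of a bend is a bend, which gives the first claim. For the second, introduce the breakpoints one at a time. In the third, the two maps agree on $\Phi(\Sigma)$ because $S(\Sigma)=\Sigma$, and both are the identity elsewhere. Finally, every bend can be written as
\begin{equation}\label{eq:bend}
\boldsymbol{x}\mapsto A\big(\boldsymbol{x}+\ell(\boldsymbol{x})_+\boldsymbol{b}\big)
\end{equation}
with $A$ and $\ell$ affine, where either side of its hyperplane may be chosen as $\{\ell<0\}$. One layer carries $\boldsymbol{x}$ and computes $\ell(\boldsymbol{x})_+$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $d\ge1$, $w=\max(d+1,3)$ and $0<\alpha<2/(d+1)$. For every analytic function $f$ on $[-1,1]^d$ there is a constant $C$ such that
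\[
\dist(f,\NN_{L,w})\le C\exp(-L^{\alpha})\qquad\text{for all }L\ge1 .
\]
\end{thm}

After rescaling, this covers the setting of \citet{ewang}, where a power series converges absolutely on $[-1,1]^d$ and is approximated on a smaller cube.

\section{Proof}

We first show that bends of the plane can run digital computations, including a fast evaluation of analytic functions. We then turn these computations into continuous shears, which settles $d=1$. For $d\ge2$ we pass from shears to maps that are monotone along parallel lines, and from these to general analytic functions.

\subsection{Digital computation}

Identify $\{0,1\}^a$ with $\{0,\dots,2^a-1\}$ by binary expansion, and let
\[
\Omega_a=\{(u,v)\in\R^2:0<u<2^a,\ u\notin\Z\}.
\]
For $g:\{0,1\}^a\to\R$, let $\cost(g)$ be the length of the map $v\leftarrow v+g(\lfloor u\rfloor)$ on $\Omega_a$. Multiplying $g$ by a constant does not increase its cost. A function of at most two bits has cost $\Oh(1)$, since on a compact subset of $\Omega_2$ the jumps can be replaced by steep ramps.

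That piecewise affine maps of the plane can compute is classical \citep{moore,kcg}. We also borrow the undoing of a computation from \citet{bennett}, and the order of evaluation from time-forward processing \citep{chiang}.

\begin{lem}\label{lem:circuit}
Suppose $g:\{0,1\}^a\to\{0,1\}^b$ is computed by a circuit whose gates are functions $g_j:\{0,1\}^{a_j}\to\{0,1\}^{b_j}$. Then
\[
\cost(g)=\Oh\Big(a+b+\sum_j\big(a_j+b_j+\cost(g_j)\big)\Big).
\]
In particular, an ordinary Boolean circuit of size $s$ gives cost $\Oh(a+b+s)$. Any real linear function of $a$ bits has cost $\Oh(a)$.
\end{lem}

\begin{proof}
We work on a fixed compact set and begin with the last claim. Write $\lfloor u\rfloor=2^{a}\beta+i$ with $\beta\in\{0,1\}$, and let the linear function be $\gamma\beta+g'(i)$. Apply in turn
\[
v\leftarrow v+K\beta,\quad u\leftarrow u-2^a\beta,\quad v\leftarrow v+g'(i),\quad u\leftarrow u+2^a\beta,\quad v\leftarrow v+(\gamma-K)\beta .
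\]
The first and last steps read $\beta$ from $u$. The second and fourth read it by comparing $v$ with $K/2$, which is correct for large $K$. So each additional bit adds $\Oh(1)$ to the cost.

Next let $h$ be a function of some leading bits of $\lfloor u\rfloor$ with values in $\{0,1\}^{b'}$, and let $c$ be a linear function of $b'$ bits. The leading bits form the integer part of $u/2^e$ for some $e$. A \emph{transfer} consists of $v\leftarrow v+Kh$ followed by $u\leftarrow u+c(h)$. Here $K$ exceeds twice the current bound on $|v|$, and the second step reads $h$ as $\lfloor v/K+1/2\rfloor$. A transfer takes $\cost(h)+\Oh(b')$ bends.

Give each input of each gate its own binary position, from high to low in the order of evaluation. Reserve the lowest $b$ positions for the outputs of the circuit. A first transfer, with $h$ the identity, erases the input from $\lfloor u\rfloor$ and writes each input bit into all positions where it is needed. When gate $j$ is due, its inputs are the leading bits. A transfer with $h=g_j$ writes its outputs wherever they are needed, and a transfer with $h$ the identity erases its inputs.

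Let $H$ be the resulting composition of bends. On the part of the compact set where $\lfloor u\rfloor=i$, it is a translation that changes $\lfloor u\rfloor$ to $g(i)$. Construct $H$ for a range of $v$ enlarged by $2^b$. Then $H$, followed by $v\leftarrow v+\lfloor u\rfloor$, followed by $H^{-1}$, is $v\leftarrow v+g(i)$ on the original compact set.
\end{proof}

\begin{lem}\label{lem:affine}
Let $A_1,\dots,A_m$ be increasing affine maps of $\R$, $m\ge2$, and let $\beta:\{0,1\}^a\to\{0,1\}^m$. The map
\[
v\leftarrow A_m^{\beta_m(i)}\cdots A_1^{\beta_1(i)}(v),\qquad i=\lfloor u\rfloor,
\]
on $\Omega_a$ has length $\Oh(a+\cost(\beta)+m\log m)$.
\end{lem}

\begin{proof}
First note that the strips can be relabeled. Let $\pi$ be a map between bit strings with a left inverse $\pi'$. Apply $v\leftarrow v+K\pi(\lfloor u\rfloor)$ with $K$ large. Read $j=\pi(\lfloor u\rfloor)$ from $v$ and apply $u\leftarrow u+j-\pi'(j)$. Then apply $v\leftarrow v-K\lfloor u\rfloor$. This replaces $\lfloor u\rfloor$ by $\pi(\lfloor u\rfloor)$ and keeps both $v$ and the fractional part of $u$.

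Relabel $i$ as $2^a\beta(i)+i$, divide $u$ by $2^a$, and undo both at the end. This reduces the lemma to the case where $\beta$ is the identity. We may also assume that $m$ is a power of two.

For a single bit $\beta$ and $A(v)=\lambda v+\mu$, add $(2\beta-1)K$ to $v$, apply the bend $v\leftarrow v+(\lambda-1)v_+$, and add a constant depending on $\beta$. For $m$ bits, treat the leading half recursively, exchange the two halves by relabeling, recurse again, and exchange them back. The length $\ell(m)$ satisfies $\ell(m)\le2\ell(m/2)+\Oh(m)$.
\end{proof}

Bit extraction reads one of $W^2$ stored bits with about $W$ layers \citep{bmm,yarotsky18}. We need to read $W$ scattered bits at nearly the same price. Collisions between requests are avoided by storing several copies, as in \citet{uw}.

From here on we use the following standard facts. Boolean circuits of size $\tO(N)$ can multiply and divide $N$-bit numbers. They can also convert, in both directions, between an $N$-bit integer and its residues modulo primes of total length $\Oh(N)$ \citep{vzgg}, and sort $N$ records of $\Oh(\log N)$ bits \citep{batcher}.

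\begin{lem}\label{lem:lookup}
Let $W=2^k\ge4$, and let $\tau_0,\dots,\tau_{W-1}$ be tables of $W$ bits each. The function $(i_t)_{t<W}\mapsto(\tau_t[i_t])_{t<W}$ has cost $\tO(W)$.
\end{lem}

\begin{proof}
We claim that there are shifts $\sigma_r(t)\in\Z/16W\Z$, $1\le r\le3k$, with the following property. For every set $A$ of tables and all positions $(i_t)_{t\in A}$, some $r$ makes the numbers $i_t+\sigma_r(t)$, $t\in A$, take at least $|A|/2$ values. Choose the shifts independently and uniformly, and let $|A|=a\ge1$. Each number repeats an earlier one with conditional probability at most $1/16$. So a given $r$ fails with probability at most $2^a16^{-a/2}=2^{-a}$. There are at most $W^{2a}$ choices of $A$ and the positions, and $\sum_{a\ge1}W^{2a}2^{-3ka}<1$. This proves the claim.

We serve the $W$ requests in passes. In a pass of type $r$, each $j\in\Z/16W\Z$ serves the least pending $t$ with $i_t+\sigma_r(t)=j$, if there is one. A cycle through all $3k$ types serves at least half of the requests pending at its start. Hence $k+1$ cycles serve them all. In each pass, the request served by each $j$ is found by sorting the pending requests together with one dummy record for each $j$, comparing neighbors, and sorting back. The whole schedule therefore has a circuit of size $\tO(W)$.

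Let $p_0,\dots,p_{W-1}$ be the first $W$ primes. Choose integers $Y_{r,j}$ and $N_{s,e}$ in $[1,\prod_tp_t]$, for $1\le s\le k$ and $e\in\{0,1\}$, such that for every $t$
\[
Y_{r,j}\equiv\tau_t[j-\sigma_r(t)],\qquad N_{s,e}\equiv\mathbf 1[t_s=e]\pmod{p_t}.
\]
Here $t_s$ is the $s$-th bit of $t$, and entries outside a table are zero. The product $E_t=\prod_sN_{s,t_s}$ is $1$ modulo $p_t$ and $0$ modulo the other primes. If $t$ is served by $j(t)$ in a pass of type $r(t)$, then
\[
Y=\sum_tE_tY_{r(t),j(t)}\qquad\text{satisfies}\qquad Y\equiv\tau_t[i_t]\pmod{p_t}\quad\text{for all }t .
\]

To add $Y$ to $v$, run through all passes and all $j$. If $j$ serves $t$, divide $v$ by the factors of $E_t$, add $Y_{r,j}$, and multiply by the same factors. These maps form a subsequence of a fixed list of $4k+1$ affine maps for that pass and that $j$. So $\cost(Y)=\tO(W)$ by Lemma~\ref{lem:affine}. The integer $Y$ has $\tO(W)$ bits. Use it as a gate in Lemma~\ref{lem:circuit}, followed by a circuit for its residues.
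\end{proof}

\subsection{Evaluation of analytic functions}

Fix $\kappa$ with $(d+1)/2<\kappa<1/\alpha$. It suffices to reach the error $\Oh(2^{-n})$ with depth $\Oh(n^\kappa)$. The objects below may depend on $n$, while implied constants do not. A quantity is \emph{moderate} if its absolute value is at most $2^{\Oh(n)}$.

\begin{defn}
A function $\varphi$ with moderate values on a moderate box in $\R^k$ is \emph{cheap} if for every $C$ there are an integer $C'$ and a Boolean function, with $\Oh(n)$ input and output bits and cost $\Oh(n^\kappa)$, that does the following. Given any point of $2^{-C'n}\Z^k$ within maximum distance $2^{-C'n}$ of a point $\boldsymbol{x}$ of the box, it returns $\varphi(\boldsymbol{x})$ to within $2^{-Cn}$.
\end{defn}

Nearby points share such a grid point. So a cheap function is continuous in the following sense: for every $C$ there is $C''$ with
\begin{equation}\label{eq:modulus}
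|\boldsymbol{x}-\boldsymbol{y}|\le2^{-C''n}\ \Longrightarrow\ |\varphi(\boldsymbol{x})-\varphi(\boldsymbol{y})|\le2^{-Cn}.
\end{equation}
By Lemma~\ref{lem:circuit}, a composition of boundedly many cheap functions is cheap. Since $\kappa>1$, sums, products, maxima, minima, and division by numbers that are at least $2^{-\Oh(n)}$ are cheap.

The next proof applies the two rounds of modular reduction of \citet{ku} to a real polynomial.

\begin{lem}\label{lem:analytic}
A fixed analytic function of at most $d$ variables on a closed box is cheap.
\end{lem}

\begin{proof}
We may take the box to be $[-1,1]^d$. Truncating the Chebyshev series gives accuracy $2^{-Cn}$ with a polynomial of degree less than $C_1n$ in each variable, whose monomial coefficients are moderate. Fix an integer $e$, and put $B=\lceil(C_1n)^{1/e}\rceil$ and $m=de$. Writing exponents in base $B$ turns this polynomial into one of degree less than $B$ in each of the $m$ variables $x_j^{B^l}$, $0\le l<e$. Compute these variables to $\Oh(n)$ bits, round the coefficients likewise, and clear denominators. It remains to evaluate a fixed integer polynomial $Q$ at an integer point $\boldsymbol{z}$, where $\boldsymbol{z}$ has $\Oh(n)$ bits and $Q(\boldsymbol{z})$ has $\Oh(nB)$ bits.

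By Chebyshev's bound, $Q(\boldsymbol{z})$ is determined by its residues modulo the primes $p\le C_2nB$. For each $p$, reduce the coefficients and the coordinates to integers in $[0,p)$, obtaining $Q_p$ and $\boldsymbol{z}_p$. The integer $Q_p(\boldsymbol{z}_p)$ has $\Oh(B\log n)$ bits. It is in turn determined by its residues modulo the primes $q\le C_3B\log n$.

For each pair $(p,q)$, tabulate each bit of $Q_p\bmod q$ on $\{0,\dots,q-1\}^m$. This gives $\tO(nB^2)$ tables, each with $\tO(B^m)=\tO(n^d)$ bits. An evaluation reads one bit from every table. Its remaining work has a circuit of size $\tO(nB^2)$.

Let $W$ be a power of two of order $n^{(d+1)/2}B^3$. Cut every table into pieces of $W$ bits, with padding. The number of pieces is $\tO(nB^2(1+n^d/W))$, which is at most $W$ for large $n$. Use Lemma~\ref{lem:lookup} to read every piece at the position given by the low bits of the address for its table, and select among the results with the high bits. The total cost is $\tO(W)$, which is $\Oh(n^\kappa)$ if $3/e<\kappa-(d+1)/2$.
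\end{proof}

\subsection{Continuous shears}

So far nothing is known about the points between the strips, and uniform approximation requires control of them too. Call $g:\R\to\R$ \emph{admissible} if it has a moderate Lipschitz constant, is cheap on some moderate interval, and is affine on each of the two remaining rays.

\begin{lem}\label{lem:shear}
For every admissible $g$ and every $C$, there is a continuous $\tilde g$ with $\sup_\R|g-\tilde g|\le2^{-Cn}$ whose shear has length $\Oh(n^\kappa)$ on all of $\R^2$.
\end{lem}

\begin{proof}
Let $\Lambda(u)=(1-|4u-2|)_+$, the hat function on $[1/4,3/4]$, and put
\[
c_a(u)=\sum_{0\le i<2^a}(-1)^i\Lambda(u-i).
\]
We first show that $|S_{c_a}|=\Oh(a+1)$, using a piecewise linear Smale horseshoe $H$. It consists of the steps
\[
v\leftarrow v+\max(-1,\min(u,1)),\qquad u\leftarrow u+|v|,\qquad(u,v)\leftarrow(|u|-v,\,u).
\]
Let $|v|\le1$. If $|u|\ge2$, then $H(u,v)=(|u|,\,u+1+\sgn(u)v)$. If $|u|\le2$, the first coordinate of $H(u,v)$ is at most $6$. Suppose $c$ vanishes on $(-\infty,6]$ and $|c|\le1/2$. Then $H^{-1}S_cH$ agrees on the strip $|v|\le1/2$ with the shear by $\sgn(u)c(|u|)$. After rescaling the axes, this applies to $c_a$ on an arbitrarily wide strip. Since $\sgn(u)c_a(|u|)=\pm c_{a+1}(u+2^a)$, we obtain $|S_{c_{a+1}}|\le|S_{c_a}|+\Oh(1)$.

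Next we change the heights of the hats. Given $R\ge3$, let $\Psi$ be $v\leftarrow\psi(v)$, where $\psi(v)=2v$ for $|v|\le R$, $\psi(v)=v$ for $|v|\ge3R$, and $\psi$ is linear in between. The commutator
\[
S=\Psi S_{c_a}\Psi^{-1}S_{c_a}^{-1}
\]
equals $S_{c_a}$ for $|v|\le R$, and is the identity outside a compact subset of $\Omega_a$.

Let $a=\Oh(n)$, and let $\theta_i\ge0$ be a binary number with $\Oh(n)$ digits that is computable from $i$ at cost $\Oh(n^\kappa)$. By Lemma~\ref{lem:affine}, with one dilation for each digit, the map $\Phi:v\leftarrow e^{\theta_{\lfloor u\rfloor}}v$ on $\Omega_a$ has length $\Oh(n^\kappa)$. By Proposition~\ref{prop:basic}(3), so does $\Phi S\Phi^{-1}$ on the whole plane. For $|v|\le R$ this map is the shear by $\sum_i(-1)^ie^{\theta_i}\Lambda(u-i)$, and the bound on its length does not depend on $R$. Take $\theta_i=0$ for odd $i$ and compose with $S_{c_a}^{-1}$. It follows that the shear by
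\begin{equation}\label{eq:comb}
\sum_{i\text{ even}}(e^{\theta_i}-1)\Lambda(u-i)
\end{equation}
has length $\Oh(n^\kappa)$.

Now subtract from $g$ a piecewise linear function with two breakpoints and rescale, so that $g$ has compact support and $|g|\le1$. Interpolate it linearly on a sufficiently fine uniform grid with $2^{\Oh(n)}$ nodes. Split the nodal values into positive and negative parts, and the nodes into classes modulo $8$. Up to sign and an affine change of $u$, each of the resulting sixteen functions is $\sum_{i\text{ even}}g_i\Lambda(u-i)$ with $0\le g_i\le1$. Approximate it by \eqref{eq:comb}, taking for $\theta_i$ a nonnegative rounding of $\log(1+g_i)$. This is allowed because $z\mapsto\log(1+z)$ is cheap on $[0,1]$ by Lemma~\ref{lem:analytic}.
\end{proof}

A homeomorphism of $\R^k$ is \emph{admissible} if it is a composition of a bounded number of factors of two kinds: shears $x_i\leftarrow x_i+g(x_j)$ with $i\ne j$ and $g$ admissible, and bends with moderate bi-Lipschitz constants. Inverses and bounded compositions of admissible maps are admissible. Replacing each shear by the one from Lemma~\ref{lem:shear} gives the following.

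\begin{cor}\label{cor:admissible}
For every admissible map $\Phi$ and every $C$, there is a homeomorphism $\tilde\Phi$ of $\R^k$ of length $\Oh(n^\kappa)$ such that $\tilde\Phi$ and $\tilde\Phi^{-1}$ are everywhere within $2^{-Cn}$ of $\Phi$ and $\Phi^{-1}$.
\end{cor}

\subsection{Monotone maps}

A shear cannot change a coordinate by an amount that depends on that same coordinate. The next lemma removes this restriction by borrowing a second coordinate and returning it unchanged. Let $\rho(y)=\min(y_+,1)$.

\begin{lem}\label{lem:stair}
Let $M\ge1$ and $p_1<p_2<\cdots$ be finitely many moderate integers with $p_{k+1}-p_k\ge10$, and let
\[
F(y)=y+M\sum_k\rho(y-p_k).
\]
Suppose that $k\mapsto p_k$ has cost $\Oh(n^\kappa)$. Suppose the same of $\#\{k:p_k\le y\}$ and $\#\{k:F(p_k)\le y\}$, as functions of a moderate integer $y$. Then some admissible map of the plane equals $(y,v)\mapsto(F(y),v)$ on $\R\times[-1,1]$.
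\end{lem}

\begin{proof}
Let $a(u)=p_k$ where $|u-p_k|\le3$, and $a(u)=u$ where all $p_k$ are at distance at least $4$. Let $b(u)=1$ where some $p_k$ is at distance at most $2$, and $b(u)=0$ where all are at distance at least $3$. Interpolate both functions linearly elsewhere. Up to endpoints, the sets $[a(u),a(u)+b(u)]$ and $\bigcup_k[p_k,p_k+1]$ have the same intersection with $[u-1,u+1]$.

Put $P(y)=y+My_+$ and
\[
J_u(y)=P^{-1}\big(P(y-a(u))-(1+M)b(u)\big).
\]
The slope of $J_u$ is $1+M$ on $[a(u),a(u)+b(u)]$ and $1$ elsewhere. Hence
\[
F(y)=J_u(y)+c(u)\quad\text{for }|y-u|\le1,\qquad\text{where }c(u)=F(u)-J_u(u).
\]
By the hypotheses, $a$, $b$, $c$ and $F^{-1}$ are admissible. So $y\leftarrow J_u(y)+c(u)$, which consists of three shears and two bends, is admissible. For $|v|\le1$, a linear map, this map, and the shear by $-F^{-1}$ give
\[
(y,v)\mapsto(y,\,y+v)\mapsto(F(y),\,y+v)\mapsto(F(y),\,v).\qedhere
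\]
\end{proof}

From now on let $d\ge2$ and $X=[-3,3]^{d-1}$, and write $x'=(x_2,\dots,x_d)$.

\begin{lem}\label{lem:monotone}
Let $G(\cdot,x')$, $x'\in X$, be increasing homeomorphisms of $[0,\infty)$, with inverses $G^-(\cdot,x')$. Suppose $G$ and $G^-$ are cheap on $[0,R]\times X$ for every moderate $R$. Then for every moderate $R\ge1$ and every $\delta=2^{-Cn}$ there is a composition $\Pi$ of $\Oh(n^\kappa)$ bends of $\R^d$ such that
\[
\Pi(t,x')=(G(t,x'),x')+\Oh(\delta)\qquad\text{on }[0,R]\times X,
\]
and such that $\Pi$ is the identity on a whole half-space $\{t\le\eta\}$ with $\eta>0$.
\end{lem}

\begin{proof}
\emph{Step 1: a staircase for each grid point.} Choose a moderate integer $K$ with $K\delta\ge G(R,x')+2\delta$ on $X$. By \eqref{eq:modulus} we can choose moderate integers $\lambda$ and $N$ with two properties. First, the numbers $\lambda G^-(k\delta,x')$, $0\le k\le K$, are at least $20$ apart. Second, with $h=6/(N-1)$, the function $G$ changes by at most $\delta$ on $[0,R]\times X$ when each coordinate of $x'$ changes by at most $h$.

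Number the grid points $\xi=(-3+hi_2,\dots,-3+hi_d)$, $0\le i_j<N$, by $\nu(\xi)=\sum_jN^{j-2}i_j$. Fix a Boolean function of cost $\Oh(n^\kappa)$ that returns, for each $\xi$ and $1\le k\le K$, an integer $p_{\xi,k}$ within $1$ of $\lambda G^-(k\delta,\xi)$. Let $M$ be a moderate integer larger than $\lambda R$ and all $p_{\xi,k}+1$. Put
\[
F_\xi(y)=y+M\sum_{k=1}^K\rho(y-p_{\xi,k}),\qquad G_{x'}(y)=\min(y,0)+\frac M\delta\,G(y_+/\lambda,x').
\]
For $0\le y\le\lambda R$, the sum differs from $G(y/\lambda,\xi)/\delta$ by at most $2$. Therefore
\begin{equation}\label{eq:near}
|F_\xi-G_{x'}|\le4M\quad\text{on }(-\infty,\lambda R],\qquad\text{if }|x'-\xi|_\infty\le h.
\end{equation}

\emph{Step 2: all staircases on one line.} Put $T=(K+4^{d+1})M$ and $D=12dT$. Let $F$ be the function of Lemma~\ref{lem:stair} with steps at all the points $p_{\xi,k}+D\nu(\xi)$. Then
\begin{equation}\label{eq:blocks}
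F(y+D\nu(\xi))=F_\xi(y)+(D+MK)\nu(\xi)\qquad\text{for }|y|\le D/2 .
\end{equation}
We check the hypotheses of that lemma. A division by $D$ and one evaluation of $G$ give the first count up to a bounded error. At the steps, $F$ takes the values $p_{\xi,k}+M(k-1)+(D+MK)\nu(\xi)$ with $0<p_{\xi,k}<M$, so two divisions do the same for the second count. Computing boundedly many $p_{\xi,k}$ makes both counts exact. Taking $v=x_2/3$, we obtain an admissible map that acts as $y\leftarrow F(y)$ on $\R\times X$.

Call an admissible map \emph{fibered} if it acts on each line $\R\times\{x'\}$, $x'\in X$, as an increasing homeomorphism of that line. For $1\le j\le d$, call it \emph{$j$-good at $x'$} if on that line it differs from $G_{x'}$ by at most $4^jM$ whenever
\[
-6(d+1-j)T\le y\le\lambda R .
\]

Let $I_i$ be the closed interval with center $-3+hi$ and length $3h/2$. Intervals whose indices have the same parity are disjoint. For $c\in\{0,1\}$, let $\iota_c$ be an admissible piecewise linear function that equals $i$ on each $I_i$ of parity $c$. Given parities $c_2,\dots,c_d$, put $\nu_*(x')=\sum_jN^{j-2}\iota_{c_j}(x_j)$. The map
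\[
y\leftarrow F(y+D\nu_*(x'))-(D+MK)\nu_*(x')
\]
is fibered. By \eqref{eq:near} and \eqref{eq:blocks}, it is $1$-good at every $x'\in X$ whose coordinates lie in intervals of the given parities.

\emph{Step 3: gluing.} We cannot average these maps, because nothing could hold the partial sums. Instead we use them to conjugate translations. Let $A$ be $j$-good at $x'$, and write $e=4^jM\le T$ and $Z=6(d+1-j)T$. On the line over $x'$, take $0\le\theta\le T$ and $-Z+3T\le y\le\lambda R$, and put $y'=A^{-1}(A(y)-\theta)$. We have
\[
A(-Z)\le-Z+e\le\min(y,0)-e-T\le A(y)-\theta,
\]
so $-Z\le y'\le y$. Applying the definition of goodness at $y$ and $y'$ gives
\begin{equation}\label{eq:flow}
|G_{x'}(y')-G_{x'}(y)+\theta|\le2e,\qquad\min(y,0)-3T\le y'\le y .
\end{equation}
If $\theta=0$, this holds whether or not $A$ is good.

Choose nonnegative admissible piecewise linear functions $\phi_0,\phi_1$ with $\phi_0+\phi_1=1$ on $[-3,3]$, where $\phi_c$ vanishes outside the intervals of parity $c$. Suppose that for each choice of $c_{j+1},\dots,c_d$ we have a fibered map that is $j$-good whenever $x_{j+1},\dots,x_d$ lie in intervals of these parities. Fix $c_{j+2},\dots,c_d$, and let $A_0,A_1$ be the two maps for $c_{j+1}=0,1$. Let $U_c$ be the shear $y\leftarrow y-T\phi_c(x_{j+1})$, and consider
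\[
y''=(A_1^{-1}U_1A_1)(A_0^{-1}U_0A_0)(y),\qquad-Z+6T\le y\le\lambda R .
\]
Whatever the value of $x_{j+1}\in[-3,3]$, two applications of \eqref{eq:flow} give
\[
|G_{x'}(y'')-G_{x'}(y)+T|\le4e .
\]
Since $G_{x'}(y)\le MK\le T-4e$, we have $G_{x'}(y'')\le0$, and thus $G_{x'}(y'')=y''$. So the fibered map $y\leftarrow y''+T$ is $(j+1)$-good, with no condition on $x_{j+1}$. After $d-1$ rounds we have a fibered map $\Phi$ that is $d$-good on all of $X$.

\emph{Step 4: compact support.} We use the commutator trick familiar from the theory of homeomorphism groups. Let $S_1$ be $y\leftarrow\psi(y)$, where $\psi(y)=y-T$ for $|y|\le T$, $\psi(y)=y$ for $|y|\ge R_1=3T$, and $\psi$ is linear in between. Let $\chi$ be the trapezoid that is $1$ on $[-3,3]$ and $0$ outside $[-4,4]$. For $j=2,\dots,d$, let $B_j$ be $y\leftarrow y+3R_{j-1}\chi(x_j)$, and put
\[
S_j=B_j^{-1}S_{j-1}^{-1}B_jS_{j-1},\qquad R_j=4R_{j-1}.
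\]
By induction, $S_j$ is fibered, is the identity unless $|y|\le R_j$ and $|x_2|,\dots,|x_j|\le4$, and agrees with $S_1$ on $[-R_1,R_1]\times X$. In particular $S_d$ is a compactly supported composition of $\Oh(1)$ bends.

The map $\Gamma=\Phi^{-1}S_d\Phi$ is fibered. By \eqref{eq:flow} with $\theta=T$, it sends $y\in[0,\lambda R]$ to $G_{x'}(y)-T+\Oh(M)$. Take $\tilde\Phi$ from Corollary~\ref{cor:admissible}, so accurate that $\tilde\Gamma=\tilde\Phi^{-1}S_d\tilde\Phi$ is everywhere within $\delta$ of $\Gamma$. By Proposition~\ref{prop:basic}(3), $\tilde\Gamma$ is a composition of $\Oh(n^\kappa)$ bends on all of $\R^d$. Both $\Gamma$ and $\tilde\Gamma$ have compact support, so both are the identity on $\{y\le-Z_0\}$ for some $Z_0\ge2T$.

\emph{Step 5: rescaling.} Put $\eta=\min(\delta,1/\lambda)/2$. Define increasing homeomorphisms of the first coordinate by
\[
P_1(t)=\begin{cases}t-\eta-Z_0,&t\le\eta,\\ \lambda t,&t\ge2\eta,\end{cases}\qquad
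P_2(y)=\begin{cases}y+\eta+Z_0,&y\le-Z_0,\\ 2\eta+\delta(y+T)/M,&y\ge-T,\end{cases}
\]
with linear interpolation in between. Then $\Pi=P_2\tilde\Gamma P_1$ is the identity for $t\le\eta$. It is within $\delta$ of $P_2\Gamma P_1$, since $P_2$ is $1$-Lipschitz. For $2\eta\le t\le R$, the map $P_2\Gamma P_1$ sends $t$ to $G(t,x')+\Oh(\delta)$. For $0\le t\le2\eta$ the same follows from monotonicity, because it fixes $0$ and $G(2\eta,x')\le\delta$.
\end{proof}

\subsection{Folding}

A coordinate of a homeomorphism has no interior extremum, so the domain must also be folded. Consider the book
\[
\mathcal B=\{(y,x',s)\in\R^{d+1}:s=0\}\cup\{(y,x',s):y=0,\ s\ge0\}.
\]
Its three pages are the two halves of the hyperplane $s=0$ and the upright page $y=0$. The upright page occupies the neuron that was used for bends. Nevertheless we can still work on one page while keeping the other two.

\begin{lem}\label{lem:book}
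Let $\Pi$ be a composition of $L\ge1$ bends of $\R^d$ that is the identity on $\{y\le\eta\}$, where $\eta>0$. On every compact subset of $\mathcal B$, the map $(\boldsymbol{x},s)\mapsto(\Pi(\boldsymbol{x}),s)$, with $\boldsymbol{x}=(y,x')$, is computed by $\Oh(L)$ layers of width $d+1$.
\end{lem}

\begin{proof}
Let $J\subset\{y=0\}$ be the projection to $\R^d$ of the part of the compact set in the upright page. We first arrange that no bend cuts the current image of $J$. For a vector $\boldsymbol{q}$ with negative first coordinate and $K>0$, the map $D(\boldsymbol{x})=\boldsymbol{x}+K(\eta-y)_+\boldsymbol{q}$ is a bend that is the identity on $\{y\ge\eta\}$. Hence $\Pi=D^{-1}\Pi D$.

Each bend of $\Pi$ has at most two linear parts, all invertible. Choose $\boldsymbol{q}$ such that, for every $l$ and all choices $B_1,\dots,B_{l-1}$ of linear parts of the first $l-1$ bends, $B_{l-1}\cdots B_1\boldsymbol{q}$ is not parallel to the hyperplane of bend $l$. This excludes only finitely many hyperplanes. As $K\to\infty$, induction shows that the image of $D(J)=J+K\eta\boldsymbol{q}$ before bend $l$ is $K\eta B_{l-1}\cdots B_1\boldsymbol{q}+\Oh(1)$ for one such choice. It therefore lies strictly on one side of that hyperplane. The same holds for the bends $D$ and $D^{-1}$, since $J$ and $D(J)$ lie in $\{y<\eta\}$.

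Write each of these $L+2$ bends in the form \eqref{eq:bend}, with $\ell<0$ on the current image of $J$. Multiply $s$ by a small negative number, so that $\ell(\boldsymbol{x})<s\le0$ on the upright part at every step. Each bend is then realized by
\[
s\leftarrow\max(s,\ell(\boldsymbol{x})),\qquad(\boldsymbol{x},s)\leftarrow(\boldsymbol{x}+s_+\boldsymbol{b},\ \min(s,0)),\qquad\boldsymbol{x}\leftarrow A(\boldsymbol{x}).
\]
Indeed, the first two maps fix the upright part and send $(\boldsymbol{x},0)$ to $(\boldsymbol{x}+\ell(\boldsymbol{x})_+\boldsymbol{b},0)$. The first is one layer, which carries $\boldsymbol{x}$ and computes $(s-\ell(\boldsymbol{x}))_+$. The second is one layer, which carries $\boldsymbol{x}+s\boldsymbol{b}$ and computes $(-s)_+$. Finally, undo the scaling of $s$.
\end{proof}

The pages can also be permuted. The reflection $y\leftarrow-y$ exchanges the two flat pages. The map $(y,s)\leftarrow(s+y-y_+,\,y_+)$ exchanges the page $y\ge0$ with the upright page and fixes the third, and it is one layer of width $d+1$. Thus the maps of Lemma~\ref{lem:monotone} can be applied to any page, with $t$ the distance from the spine.

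The folds are the maps
\[
\zeta_h^\pm:\ (y,s)\leftarrow\big(y\pm(\min(s,h)-h),\ (s-h)_+\big),\qquad h\ge0 .
\]
They send $\mathcal B$ into itself by laying a strip of height $h$ of the upright page onto a flat page. Each of $\zeta_1^\pm$ is one layer of width $d+1$, which carries $y\pm s$ and $x'$ and computes $(s-1)_+$. Applying $\zeta^+_{h_1},\zeta^-_{h_2},\zeta^+_{h_3},\dots$ to a point with $y=0$ produces the first coordinate
\begin{equation}\label{eq:zigzag}
Z(s;\boldsymbol{h})=\sum_l(-1)^{l-1}\Big(\min\big((s-h_1-\dots-h_{l-1})_+,\,h_l\big)-h_l\Big).
\end{equation}
As a function of $s$, this zigzag rises with slope $1$ for a length $h_1$, falls for a length $h_2$, and so on, and ends at $0$. The last lemma writes an analytic function as such a zigzag of a monotone function.

\begin{lem}\label{lem:structure}
Let $f$ be analytic and not constant on $[-1,1]^d$. There are a polynomial map $\gamma:\R\to\R^{d-1}$ with $|\gamma|_\infty\le1$ on $[-1,1]$, a family $G$ as in Lemma~\ref{lem:monotone}, and finitely many cheap functions $h_l\ge0$ on $X$, all independent of $n$, such that
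\[
f(t,x'+\gamma(t))=Z\big(G(t+1,x');\boldsymbol{h}(x')\big)\qquad\text{whenever }(t,x'+\gamma(t))\in[-1,1]^d .
\]
\end{lem}

\begin{proof}
Let $f$ be analytic on $U=(-1-3\theta,1+3\theta)^d$, where $0<\theta<1$. Its level sets have dimension at most $d-1$. So the analytic set
\[
\{(\boldsymbol{z}_0,\dots,\boldsymbol{z}_{d+1})\in U^{d+2}:f(\boldsymbol{z}_0)=\dots=f(\boldsymbol{z}_{d+1})\}
\]
has dimension at most $d+(d+1)(d-1)<d(d+1)$. Its image under the map $(\boldsymbol{z}_i-\boldsymbol{z}_0)_{i\ge1}$ has measure zero. Choose $(\boldsymbol{q}_i)_{i\ge1}$ outside this image, with $\boldsymbol{q}_i$ very close to $(i/(d+2),0,\dots,0)$. Let $\gamma$ be the Lagrange interpolant whose graph passes through $0$ and all $\boldsymbol{q}_i$. We may assume $|\gamma|_\infty\le\theta$ on $[-1,1]$. Put $X_0=[-1-\theta,1+\theta]^{d-1}$. Then
\[
g(t,x')=f(t,x'+\gamma(t))
\]
is analytic on $[-1,1]\times X_0$. By the choice of the $\boldsymbol{q}_i$, it is not constant in $t$ for any $x'\in X_0$.

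We need the following consequence of the Weierstrass preparation theorem. Let $\varphi(t,z)$ be analytic on the product of $[-1,1]$ and a box of dimension at most $d$, and not identically zero in $t$ for any $z$. Then there are finitely many cheap functions $r_j(z)\in[-1,1]$ and a constant $c>0$ with
\begin{equation}\label{eq:roots}
|\varphi(t,z)|\ge c\prod_j|t-r_j(z)| .
\end{equation}
To see this, cover the domain by finitely many closed boxes on which $\varphi$ is a nonvanishing function times a monic polynomial in $t$ with analytic coefficients. Extend these coefficients to all $z$ by projecting $z$ to the corresponding box. They are cheap by Lemma~\ref{lem:analytic}. The roots of a monic polynomial of fixed degree with bounded coefficients are H\"older continuous as a multiset. They can be computed to $N$ bits in time $\tO(N)$ \citep{schonhage}, and hence by circuits of size $\tO(N)$ \citep{pf}. So their sorted real parts, projected to $[-1,1]$, are cheap. Let the $r_j$ be these functions, collected from all the boxes. Replacing a root by its $r_j$ does not increase its distance from $t\in[-1,1]$, and each factor that comes from another box is at most $2$. This gives \eqref{eq:roots}.

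Apply this to $\varphi=\partial_tg$. Sort the functions and add the endpoints, so that $-1=r_0\le r_1\le\dots\le r_m=1$. Then $g(\cdot,x')$ is monotone between consecutive $r_j(x')$. Its variation
\[
V(t,x')=\int_{-1}^t|\partial_tg|=\sum_{j=1}^m\big|g(\min(t,r_j),x')-g(\min(t,r_{j-1}),x')\big|
\]
is cheap, and \eqref{eq:roots} gives
\begin{equation}\label{eq:growth}
V(t',x')-V(t,x')\ge c'(t'-t)^m\qquad\text{for }-1\le t\le t'\le1 .
\end{equation}
Put $a_j=g(r_j,x')$ for $0\le j\le m$ and $a_{m+1}=0$. For $1\le j\le m+1$, put
\[
h_{2j-1}=(a_j-a_{j-1})_+,\qquad h_{2j}=(a_{j-1}-a_j)_+ .
\]
The zigzag \eqref{eq:zigzag} passes through $a_0,\dots,a_{m+1}$ at unit speed, so $g(t,x')=Z(V(t,x');\boldsymbol{h}(x'))$.

Let $G(t,x')=V(t-1,x')$ for $0\le t\le2$, continued with slope $1$. It remains to show that its inverse is cheap, and for this it suffices to solve $V(t,x')=s$ when $0\le s\le V(1,x')$. The solution satisfies $g(t,x')=Z(s;\boldsymbol{h}(x'))$. Apply \eqref{eq:roots} to $g(t,x')-a$, with parameter $z=(x',a)$. It follows that the solution is always one of finitely many cheap functions of $(s,x')$. Compute them all, and choose the one for which the computed value of $|V-s|$ is least. By \eqref{eq:growth}, precision $2^{-\Oh(n)}$ in these computations gives any required accuracy $2^{-Cn}$.

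Finally, extend $G$ and $\boldsymbol{h}$ to $X$ by projecting $x'$ to $X_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $d=1$, extend $f$ continuously by constants outside $[-1,1]$. It is admissible by Lemma~\ref{lem:analytic}. Apply the shear of Lemma~\ref{lem:shear} to $(x,0)$ and output the second coordinate. By Proposition~\ref{prop:basic}(4), this takes width $3$ and depth $\Oh(n^\kappa)$.

Let $d\ge2$. We may assume that $f$ is not constant. Take $\gamma$, $G$ and $\boldsymbol{h}$ from Lemma~\ref{lem:structure}, and add $2^{-n}$ to each $h_l$. By \eqref{eq:zigzag}, this changes $Z$ by $\Oh(2^{-n})$. Starting from the input $(t,x')$, perform the following operations.
\begin{enumerate}
\item Apply $x'\leftarrow x'-\gamma(t)$, and pass to the point $(0,x',t+1)$ of $\mathcal B$.
\item Apply $s\leftarrow G(s,x')$ on the upright page.
\item For $l=1,2,\dots$, apply $\zeta^\pm_{h_l(x')}$ with alternating signs. To do so, divide the distance from the spine by $h_l(x')$ on each of the three pages, apply $\zeta^\pm_1$, and multiply by $h_l(x')$ on each page.
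\item Output $y$.
\end{enumerate}
If performed exactly, these operations return $f+\Oh(2^{-n})$.

By Lemma~\ref{lem:shear}, the first operation can be approximated to within any $2^{-Cn}$ by $\Oh(n^\kappa)$ layers of width $d+1$, with $t$ unchanged. By Lemmas~\ref{lem:monotone} and~\ref{lem:book}, the same is true of each operation on a page. Here we use that $t\,h_l(x')^{\pm1}$ is cheap, since $h_l\ge2^{-n}$. The approximating maps send the state into $\mathcal B$ exactly, so each of them is applied on a set where it is valid.

The number of operations does not depend on $n$. The exact operations satisfy \eqref{eq:modulus}, keep $y$ and $s$ moderate, and keep $x'$ in $[-2,2]^{d-1}$. For large $C$, the approximate state therefore stays within $2^{-n}$ of the exact one throughout, and in particular $x'$ stays in $X$.

In all dimensions we have reached the error $\Oh(2^{-n})$ with depth $\Oh(n^\kappa)$. Since $1/\kappa>\alpha$, the theorem follows.
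\end{proof}

In terms of the accuracy, Theorem~\ref{thm:main} says that depth $(\log1/\varepsilon)^{(d+1)/2+o(1)}$ suffices. If an exceptional set of small measure is allowed, Lemma~\ref{lem:circuit} alone simulates any network at width $d+1$. The depth below matches that of \citet{vys} up to logarithmic factors, which disproves their conjecture for $d\ge2$.

\begin{cor}
Let $2\le d\le N$, and let $f\in\NN_{D,N}$ have weights and biases bounded by $B\ge2$. For all $\varepsilon,\delta\in(0,1)$, some network of width $d+1$ and depth $\tO(N^2D^2\log(B/\varepsilon))$ is within $\varepsilon$ of $f$ on $[-1,1]^d$ outside a set of measure at most $\delta$.
\end{cor}

\begin{proof}
Fixed-point arithmetic with $p=\Oh(D\log(NB/\varepsilon))$ bits evaluates $f$ to within $\varepsilon/2$ from $p$ bits of each coordinate, by a circuit of size $\tO(N^2Dp)$. Call the result $g$. Rescale the cube to $[0,2^p]^d$, and remove a thin neighborhood of the hyperplanes on which a coordinate is an integer. Apply $x_1\leftarrow x_1+2^{p(j-1)}\lfloor x_j\rfloor$ for $j=2,\dots,d$, and then $x_2\leftarrow x_2+Kg(\lfloor x_1\rfloor)$ with $K=2^{p+1}/\varepsilon$. Output $x_2/K$. Lemma~\ref{lem:circuit} and Proposition~\ref{prop:basic}(4) give the stated width and depth.
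\end{proof}

\section{The lower bounds for the width and the rate}

We now show that neither the width nor the exponent in Theorem~\ref{thm:main} can be improved. For $w\le d$, \citet{haninsellke} proved that $\dist(|\boldsymbol{x}|^2,\NN_{L,w})$ is bounded away from zero. The only other width below $\max(d+1,3)$ is $w=2$ in dimension one.

\begin{thm}\label{thm:two}
For every non-affine $f\in C^2[-1,1]$ there is $c>0$ such that $\dist(f,\NN_{L,2})\ge cL^{-4}$ for all $L\ge1$. Moreover, $\dist(x^2,\NN_{L,2})=\Oh(L^{-4})$.
\end{thm}

\begin{proof}
Choose an interval $I$ on which $|f'|\ge c_0$ and $|f''|\ge c_0$, with $c_0>0$. Let $\hat f\in\NN_{L,2}$ have error $\varepsilon$. View the network as acting on the plane curve $x\mapsto(x,0)$ in at most $2L$ steps. Each step is an affine map followed by $(z_1,z_2)\leftarrow((z_1)_+,z_2)$.

The intermediate curves have two properties. First, after $l$ steps the curve lies in a union of $l+1$ lines, because the ReLU either fixes a point or moves it to the line $z_1=0$. Second, two inputs in $I$ that reach the same point have the same output, so they are at most $\delta=2\varepsilon/c_0$ apart.

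Suppose the curve is affine near $x\in I$ just before the $l$-th ReLU, but not after it. Then it crosses the line $z_1=0$ transversally at $x$, along one of the $l$ lines that contain it. There are at most $l$ such crossing points. So the breakpoints created in $I$ at this step lie in $l$ intervals of length $\delta$. In total, the breakpoints of $\hat f$ in $I$ lie in at most $L(2L+1)\le3L^2$ such intervals.

If $3L^2\delta\ge|I|/2$, then $\varepsilon\ge cL^{-2}$. Otherwise $\hat f$ is affine on a subinterval of $I$ of length $r\ge|I|/(8L^2)$. A second difference on that subinterval gives $\varepsilon\ge c_0r^2/16\ge cL^{-4}$.

For the upper bound, one layer computes $t=|x|$. Let $y$ be the linear interpolant of $t^2$ at the points $j/m$. It is an increasing function of $t$, computed by $m$ layers of width $2$. Let $z$ be the distance from $t$ to $(2/m)\Z$. As a function of $y$, the variable $z$ has $m$ linear pieces. Read from right to left, their slopes alternate in sign and grow in absolute value. So $z$ is obtained from the last piece by alternately taking the maximum and the minimum with the preceding ones, while $y$ is carried. This takes $m$ layers.

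Now $t^2=y-z(1/m-z)$. Let $b_k$ be the slope of the chord of $-z(1/m-z)$ over $[k/m^2,(k+1)/m^2]$. For $k=m-1,\dots,0$, apply
\[
(y,z)\leftarrow\big(y+b_k(z-k/m^2)_+,\ \min(z,k/m^2)\big).
\]
Each of these maps is one layer, which carries $y+b_kz$ and computes $(k/m^2-z)_+$. The final value of $y$ is within $m^{-4}/4$ of $x^2$.
\end{proof}

The bound on the exponent comes from counting sign patterns, as in \citet{gj} and \citet{yarotsky17}. We use many thresholds at each point, as does the converse in \citet{recurrences}.

\begin{thm}\label{thm:count}
For every $d$ there is an analytic $f$ on $[-1,1]^d$ such that, for each $w$, there is $C_w$ with $\dist(f,\NN_{L,w})\ge\exp(-C_wL^{2/(d+1)})$ for all large $L$.
\end{thm}

\begin{proof}
Let $f=\sum_{\boldsymbol{k}}\xi_{\boldsymbol{k}}4^{-|\boldsymbol{k}|}T_{\boldsymbol{k}}$. Here the $T_{\boldsymbol{k}}$ are the tensor Chebyshev polynomials, $|\boldsymbol{k}|=k_1+\dots+k_d$, and the $\xi_{\boldsymbol{k}}$ are independent and uniform on $[-1,1]$. All such $f$ are analytic, and their values and Lipschitz constants have a common bound $C_0$.

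A network in $\NN_{L,w}$ is described by $\Oh(L)$ parameters and has at most $2^{wL}$ activation patterns. For a fixed input and pattern, its preactivations and output are polynomials of degree at most $L+1$ in the parameters. Let the input range over $2^{-n}\Z^d\cap[-1,1]^d$, and compare the output with every point of $2^{-n}\Z\cap[-C_0-2,C_0+2]$. All outcomes are determined by the signs of $2^{\Oh(n+L)}$ polynomials.

By Warren's theorem in the form given by \citet{gj}, $m\ge P$ polynomials of degree at most $\Delta$ in $P$ variables have at most $(8e\Delta m/P)^P$ sign patterns. So the networks fall into at most $2^{CL(n+L)}$ classes with identical outcomes.

Two functions $f$ that are within $2^{-n}$ of networks in the same class differ uniformly by $\Oh(2^{-n})$, and so do their Chebyshev coefficients. Each class thus confines every $\xi_{\boldsymbol{k}}$ with $|\boldsymbol{k}|\le n/4$ to an interval of length $\Oh(2^{-n/2})$. Hence, for large $n$,
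\[
\Pr\big[\dist(f,\NN_{L,w})<2^{-n}\big]\le2^{CL(n+L)-cn^{d+1}} .
\]
For $n=\lceil C'L^{2/(d+1)}\rceil$ with $C'$ large, this is at most $2^{-L^2}$. By the Borel--Cantelli lemma, almost every $f$ has the stated property for every $w$.
\end{proof}

Combining Theorems~\ref{thm:main}, \ref{thm:two} and~\ref{thm:count} with the bound of Hanin and Sellke gives the answer for every dimension and width.

\begin{cor}
There is an $\alpha>0$ with $\dist(f,\NN_{L,w})=\Oh(\exp(-L^\alpha))$ for every analytic $f$ on $[-1,1]^d$ if and only if $w\ge\max(d+1,3)$. For every such $w$, the supremum of these $\alpha$ is $2/(d+1)$.
\end{cor}

\end{document}
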